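# Where the Modified Conjugate Descent Projection Method Stalls, and a Sharp Threshold for Escape

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The modified conjugate descent projection method (MCDPM) of Aji et al. treats Lipschitz monotone equations $H(x)=0$ by combining steepest descent with a conjugate descent (CD) term. Its steepest descent weight can tend to zero, and we show that its published global convergence theorem is false. We then ask where the method can stall and whether the CD term can prevent it. For solvable unconstrained problems, the iterates always converge to some point. If $H$ is differentiable there, that point is stationary for $\|H\|^2$. Suppose that it is not a solution, that the Jacobian is Lipschitz near it, and that the angles between the search directions and steepest descent are not summable. We prove that the second smallest singular value of the Jacobian at the limit is then at most an explicit constant $\kappa_*$, determined by the parameters of the method. This constant is sharp for every parameter choice. Below it, there are planar problems on which MCDPM stalls from an open set of starting points. Just above it, there are problems on which MCDPM succeeds from an open set where the method without its CD term fails.

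## I. INTRODUCTION

We consider the problem

$$H(x)=0,\qquad x\in\Omega, \tag{1}$$

in which $\Omega\subseteq\mathbb R^n$ is a nonempty closed convex set and $H:\mathbb R^n\to\mathbb R^n$ is a Lipschitz map that is monotone:

$$(H(x)-H(y))^T(x-y)\ge0\qquad\text{for all }x,y\in\mathbb R^n.$$

Such problems arise, for example, in $\ell_1$ regularized signal and image recovery [2].

Most large-scale methods for (1) combine a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [3]. Their theory rests on safeguarding the direction. Gonçalves and Menezes [4] and Ou and Li [5] gave general frameworks of this kind. Hamiss et al. [6] confine their spectral parameter to a fixed interval. Kimiaei et al. [7] impose a geometric condition that forces sufficient descent. In such analyses, the conjugate term is a perturbation to be controlled, and convergence comes from the steepest descent part.

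In unconstrained optimization, directions that become orthogonal to the gradient are a familiar cause of failure. Powell [8] observed that the Fletcher–Reeves method tends to keep such directions once it has them. Diao [9] recently used them to construct nonconvergent runs of BFGS-type methods.

Yuan et al. [10] proposed a convex combination of steepest descent and a Liu–Storey-like term. Aji et al. [1] replaced that term by a CD term and obtained the projection method MCDPM. Its distinctive feature is the steepest descent weight $L_k$, which is computed from the last step and has no positive lower bound. The final step in the proof of [1, Theorem 1] needs such a bound. Problem 1 below shows that the theorem itself fails.

Bounding $L_k$ from below repairs the method in the standard way. The motivation for this work is a question that the repair would hide: *when the steepest descent weight dies out and only the CD term is left, where can the method stop, and can the CD term rescue it?* That term is orthogonal to the residual, so it supplies no descent. Nevertheless, it can rescue the method. The deciding quantity is

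$$\kappa_*=\frac{1+\sqrt{1+8\chi(1-\beta)\sigma}}{4\chi(1-\beta)}, \tag{2}$$

the positive root of $2\chi(1-\beta)\kappa^2=\kappa+\sigma$. Here $\chi$ caps the CD term, and $\beta,\sigma$ are the line search parameters. The values used in [1] give $\kappa_*\approx12.5$. For solvable problems with $\Omega=\mathbb R^n$, we prove the following.

1. The iterates always converge. If $H$ is differentiable at the limit, then the limit is a stationary point of $\|H\|^2$ (Theorem 1).
2. Suppose that the Jacobian is locally Lipschitz and that the angles between the directions and steepest descent are not summable. Then the limit cannot be a nonsolution at which the second smallest singular value of the Jacobian exceeds $\kappa_*$ (Theorem 2).
3. No smaller constant works. Moreover, just above $\kappa_*$, the CD term can turn failure into convergence on an open set of starting points (Theorem 3).

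The frameworks above do not cover this regime, because sufficient descent is lost. We know of no earlier result in which the conjugate term of a projection method is proved to be the cause of its convergence.

Section II contains the algorithm and the convergence results, including versions with constraints. Section III analyzes two test problems and the image restoration equation. Section IV concludes.

## II. ALGORITHM: MOTIVATION AND CONVERGENCE RESULTS

We first recall the projection and the method, and then study the runs that do not reach a solution.

**Definition 1:** The point of $\Omega$ nearest to $w\in\mathbb R^n$ is denoted by $P_\Omega(w)$.

The map $P_\Omega$ is nonexpansive and satisfies

$$(w-P_\Omega(w))^T(x-P_\Omega(w))\le0\qquad(x\in\Omega). \tag{3}$$

For $x\in\Omega$ and $g\in\mathbb R^n$, the quotient $\|P_\Omega(x-\lambda g)-x\|/\lambda$ is nonincreasing in $\lambda>0$ [11, Lemma 2.2].

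Write $H_k=H(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=H_{k+1}-H_k$. For monotone $H$, the weight of [1], [10] reduces to

$$L_{k+1}=\frac{\|y_k\|^2}{s_k^Ty_k+\|y_k\|^2}. \tag{4}$$

We put $L_0=1$, and $L_{k+1}=1$ if $y_k=0$. The direction is

$$d_k=-L_kH_k+c_k, \tag{5}$$

where the CD term is given by $c_0=0$ and

$$c_k=(1-L_k)\frac{\|H_k\|^2d_{k-1}-(H_k^Td_{k-1})H_k}{\max\{2\chi\|d_{k-1}\|\|H_k\|,\,-H_{k-1}^Td_{k-1}\}}. \tag{6}$$

**Algorithm 1 (MCDPM [1])**

**Step 0.** Fix $x_0\in\Omega$, $\gamma\in(0,2)$, $\sigma>0$ and $\beta,\chi\in(0,1)$. Put $k=0$.

**Step 1.** Terminate if $H_k=0$.

**Step 2.** Form $d_k$ by (4)–(6).

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with

$$-H(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|d_k\|^2. \tag{7}$$

**Step 4.** With $z_k=x_k+\alpha_kd_k$, put

$$x_{k+1}=P_\Omega(x_k-\lambda_kH(z_k)),\qquad \lambda_k=\gamma\frac{H(z_k)^T(x_k-z_k)}{\|H(z_k)\|^2}. \tag{8}$$

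**Step 5.** Increase $k$ by one and return to Step 1.

Two conventions are involved here. In [1], the weight is printed with the index of a step that has not yet been taken, so (4) uses the latest available step. Also, we apply (8) at every iteration, as the analysis in [1] does.

The *reduced method* is Algorithm 1 with $c_k=0$ for all $k$. Lemmas 1–4 and Theorem 1 hold for it with the same proofs.

Throughout this section we assume the following.

- $(G_1)$ $H$ is monotone on $\mathbb R^n$.
- $(G_2)$ $H$ is Lipschitz on $\mathbb R^n$, with constant $\ell$.
- $(G_3)$ Problem (1) has a solution $x^*$.

Some results need one more assumption.

- $(G_4)$ If $\bar x\in\Omega$ and $H(\bar x)^T(x-\bar x)\ge0$ for all $x\in\Omega$, then $H(\bar x)=0$.

This is automatic when $\Omega=\mathbb R^n$. Taking $x=x^*$ shows that it also holds for every $\Omega$ when $H$ is strictly monotone or cocoercive.

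**Lemma 1:** We have $0<L_k\le1$ and

$$H_k^Td_k=-L_k\|H_k\|^2,\qquad L_k\|H_k\|\le\|d_k\|\le\Big(1+\frac1{2\chi}\Big)\|H_k\|. \tag{9}$$

If $L_{k+1}<1$, put $\mu_{k+1}=L_{k+1}/(1-L_{k+1})$. Then

$$\big\|y_k-\tfrac12\mu_{k+1}s_k\big\|=\tfrac12\mu_{k+1}\|s_k\|,\qquad\text{and so}\qquad\|y_k\|\le\mu_{k+1}\|s_k\|. \tag{10}$$

**Proof:** Monotonicity gives $s_k^Ty_k\ge0$, and hence $0<L_k\le1$. The numerator in (6) is $\|H_k\|^2$ times the component of $d_{k-1}$ orthogonal to $H_k$. Thus $c_k\perp H_k$ and $\|c_k\|\le\|H_k\|/(2\chi)$, which gives (9). Equation (4) says that $\|y_k\|^2=\mu_{k+1}s_k^Ty_k$. Completing the square gives (10). □

The next lemma is the standard argument of [3]. Put $\delta_k=\|z_k-x_k\|$.

**Lemma 2:** The algorithm is well defined, $\|s_k\|\le\gamma\delta_k$, and

$$\alpha_k\ge\min\Big\{1,\frac{\beta L_k\|H_k\|^2}{(\ell+\sigma)\|d_k\|^2}\Big\}, \tag{11}$$

$$\sigma\delta_k^2\le H(z_k)^T(x_k-z_k)\le\alpha_kL_k\|H_k\|^2, \tag{12}$$

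$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\frac{2-\gamma}{\gamma}\lambda_k^2\|H(z_k)\|^2. \tag{13}$$

**Proof:** By $(G_1)$, $(G_2)$ and (9), the left side of (7) lies between $L_k\|H_k\|^2-\ell\alpha\|d_k\|^2$ and $L_k\|H_k\|^2$. This gives (11) and (12), and in particular $H(z_k)\ne0$. Nonexpansiveness and the Cauchy–Schwarz inequality give $\|s_k\|\le\gamma\delta_k$.

Monotonicity gives $H(z_k)^T(z_k-x^*)\ge0$, so $H(z_k)^T(x_k-x^*)\ge\lambda_k\|H(z_k)\|^2/\gamma$. Expanding $\|x_k-\lambda_kH(z_k)-x^*\|^2$ proves (13). □

**Definition 2:** A run *stalls* if it is infinite and does not converge to a solution of (1).

**Lemma 3:** If $0<m\le\|H_k\|\le m'$, then

$$L_k\le C\delta_k,\qquad\delta_k^2\le C\lambda_k\|H(z_k)\|, \tag{14}$$

where $C$ depends only on $m,m',\ell$ and the parameters. In a stalled run, $\|H_k\|$ and $\|H(z_k)\|$ lie between positive constants, and

$$L_k=O(\delta_k),\qquad\delta_k^2=O(\lambda_k),\qquad\sum_k\lambda_k^2<\infty. \tag{15}$$

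In particular, $L_k\to0$.

**Proof:** By (9) and $(G_2)$, both $\|d_k\|$ and $\|H(z_k)\|$ are bounded in terms of $m'$. Multiplying (11) by $\|d_k\|$ and using (9) gives the first inequality in (14). The second follows from $\lambda_k\|H(z_k)\|^2\ge\gamma\sigma\delta_k^2$.

By (13), the iterates are bounded, and they converge as soon as one cluster point is a solution. A stalled run therefore has $\inf_k\|H_k\|>0$. Summing (13) gives $\sum_k\lambda_k^2\|H(z_k)\|^2<\infty$, so $\delta_k\to0$ by (14). Hence $\|H(z_k)\|$ is also bounded away from zero, and (15) follows. □

**Lemma 4:** In a stalled run, $\sum_k\|s_k\|^2/\lambda_k<\infty$ and $\sum_k\|y_k\|<\infty$.

**Proof:** Applying (3) with $x=x_k$ gives

$$H(z_k)^Ts_k\le-\|s_k\|^2/\lambda_k. \tag{16}$$

For large $k$, (10) and (15) give $\|y_k\|\le C\delta_{k+1}\|s_k\|$. Let $\Phi_k=H_k^T(x_k-x^*)\ge0$. Then, with $C$ changing from line to line,

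$$\begin{aligned}\Phi_{k+1}-\Phi_k&=H_k^Ts_k+y_k^T(x_{k+1}-x^*)\\&\le-\frac{\|s_k\|^2}{\lambda_k}+C(\delta_k+\delta_{k+1})\|s_k\|\\&\le-\frac{\|s_k\|^2}{2\lambda_k}+C\lambda_k(\lambda_k+\lambda_{k+1}).\end{aligned}$$

The last term is summable by (15), which proves the first claim. The second follows from $\delta_{k+1}\|s_k\|\le\|s_k\|^2/\lambda_k+C\lambda_k\lambda_{k+1}$. □

**Theorem 1:** Under $(G_1)$–$(G_3)$, the residuals $H_k$ of every infinite run converge. If $(G_4)$ also holds, then $x_k$ converges to a point $\bar x\in\Omega$. If in addition $h=H(\bar x)\ne0$, then the following hold.

(a) $\sum_k\lambda_k<\infty$ and $\|H_k-h\|=o(\|x_k-\bar x\|)$.

(b) If $A=H'(\bar x)$ exists, it is singular.

(c) If $A$ exists and $\bar x\in\operatorname{int}\Omega$, then $Ah=A^Th=0$. Thus $\bar x$ is a stationary point of $\|H\|^2$.

**Proof:** Only stalled runs need attention. Their residuals converge by Lemma 4.

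Assume $(G_4)$. The continuous function $\|P_\Omega(x-H(x))-x\|$ is then positive on the compact closure of the iterates, say at least $2m>0$. For large $k$ we have $\lambda_k\le1$, and so

$$\frac{\|s_k\|}{\lambda_k}\ge\|P_\Omega(x_k-H(z_k))-x_k\|\ge2m-\ell\delta_k\ge m.$$

Lemma 4 now gives $\sum_k\lambda_k<\infty$. Since $\|s_k\|=O(\lambda_k)$, the iterates converge.

By (16), $-h^Ts_k\ge\frac m2\|s_k\|>0$ for large $k$. Hence $0<\sum_{j\ge k}\|s_j\|\le\frac2m h^T(x_k-\bar x)$. By (10),

$$\|H_k-h\|\le\Big(\sup_{j>k}\mu_j\Big)\sum_{j\ge k}\|s_j\|=o(\|x_k-\bar x\|).$$

This proves (a). Every cluster point of $(x_k-\bar x)/\|x_k-\bar x\|$ therefore lies in $\ker A$, which proves (b).

In case (c), the projection is eventually inactive, so $s_k=-\lambda_k(h+o(1))$. The only cluster point is then $h/\|h\|$, and $Ah=0$. The matrix $A+A^T$ is positive semidefinite and $h^T(A+A^T)h=0$. Hence $(A+A^T)h=0$, and so $A^Th=0$. □

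We now bring in the CD recursion. Let $\theta_k\in[0,\pi/2)$ be the angle between $d_k$ and $-H_k$. Let $\psi_k$ be the angle between $d_k$ and $-H_{k+1}$, and let $\phi_k$ be the angle between $H_k$ and $H_{k+1}$. Then $|\psi_k-\theta_k|\le\phi_k$, and (6) gives

$$\frac{\|c_{k+1}\|}{\|H_{k+1}\|}=(1-L_{k+1})\sin\psi_k\,\min\Big\{\frac1{2\chi},\frac{\|H_{k+1}\|}{\|H_k\|\cos\theta_k}\Big\}. \tag{17}$$

The left side equals $L_{k+1}\tan\theta_{k+1}$. If $L_{k+1}<1$ and $\|H_{k+1}\|\ge\frac12\|H_k\|$, the minimum is at least $\frac12$, and therefore

$$\sin\theta_k\le\phi_k+2\mu_{k+1}\tan\theta_{k+1}. \tag{18}$$

Thus a small weight strongly amplifies any deviation from steepest descent beyond $\phi_k$.

**Lemma 5:** Consider a stalled run of Algorithm 1, and let $h=\lim H_k$. Either $\sum_k\theta_k<\infty$, or there is a unit vector $u\perp h$ with

$$d_k\to\frac{\|h\|}{2\chi}u. \tag{19}$$

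**Proof:** Inequality (18) holds for large $k$, and $\mu_k\to0$. Also, $\phi_k=O(\|y_k\|)$ is summable by Lemma 4.

If $\theta_k\to0$, then eventually $\sin\theta_k\le\phi_k+\frac12\sin\theta_{k+1}$. Summing over finite ranges gives $\sum_k\theta_k<\infty$.

Otherwise, there is $\theta>0$ such that $\theta_k\ge\theta$ infinitely often. For large $k$, the inequality $\theta_k\ge\theta$ implies

$$\tan\theta_{k+1}\ge\frac{\sin\theta}{4\mu_{k+1}}\ge\tan\theta.$$

By induction it holds for all large $k$, and the same display gives $\theta_k\to\pi/2$. Then (17) gives $\|c_k\|\to\|h\|/(2\chi)$.

Let $\Pi_k$ be the orthogonal projector onto $H_k^\perp$. The vector $c_{k+1}$ is a positive multiple of

$$\Pi_{k+1}d_k=c_k+(\Pi_{k+1}-\Pi_k)d_k=c_k+O(\phi_k).$$

The unit vectors $c_k/\|c_k\|$ therefore have summable increments, and they converge to some $u\perp h$. Since $L_kH_k\to0$, we obtain (19). □

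The main theorem rests on the following idea. In case (19), the trial point $z_k$ lies to the side of the path, which adds a transversal component to $y_k$. That component jumps whenever the backtracking step drops to a lower level. By (10), a small weight is compatible only with a small jump.

**Theorem 2:** Assume $(G_1)$–$(G_4)$. Let a run of Algorithm 1 with $\sum_k\theta_k=\infty$ converge to $\bar x\in\operatorname{int}\Omega$, where $h=H(\bar x)\ne0$. Suppose that near $\bar x$ the Jacobian exists and is Hölder continuous with exponent $\nu\in(\frac12,1]$. Then $A=H'(\bar x)$ and the vector $u$ in (19) satisfy

$$2\chi(1-\beta)\|A^2u\|\le\sigma+u^TAu. \tag{20}$$

Consequently, the second smallest singular value of $A$ is at most $\kappa_*$.

**Proof:** Put $\Theta=(\sigma+u^TAu)/(4\chi^2)>0$.

*The line search.* Since $\delta_k\to0$, (19) gives $\alpha_k\to0$. For $\alpha\in\{\alpha_k,\alpha_k/\beta\}$,

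$$-H(x_k+\alpha d_k)^Td_k-\sigma\alpha\|d_k\|^2=\|H_k\|^2\big(L_k-(\Theta+o(1))\alpha\big).$$

The value $\alpha_k/\beta$ is rejected for large $k$. Since $\mu_k/L_k\to1$, it follows that

$$\mu_k\le(\Theta+o(1))\,\alpha_k/\beta. \tag{21}$$

Together with (8) and (12), this gives $\|s_k\|=O(\alpha_kL_k)=O(\alpha_k^2)$.

*The secant vector.* For large $k$ the projection is inactive, so

$$w_k:=-\frac{s_k}{\|s_k\|}=\frac{H(z_k)}{\|H(z_k)\|}.$$

We have $H(z_k)=H_k+\frac{\|h\|}{2\chi}\alpha_kAu+o(\alpha_k)$. Theorem 1(c) gives $h^TAu=0$, so $\|H(z_k)\|=\|H_k\|+o(\alpha_k)$. Therefore

$$w_k=\frac{H_k}{\|H_k\|}+\frac{\alpha_k}{2\chi}Au+o(\alpha_k).$$

Put $q_k=-y_k/\|s_k\|$ and $V(x)=H'(x)H(x)/\|H(x)\|$. Since $\|s_k\|^\nu=O(\alpha_k^{2\nu})=o(\alpha_k)$, we obtain

$$q_k=H'(x_k)w_k+o(\alpha_k)=V(x_k)+\frac{\alpha_k}{2\chi}A^2u+o(\alpha_k). \tag{22}$$

For the same reason, $V(x_{k+1})-V(x_k)=o(\alpha_k)$.

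Let $\Pi$ be the orthogonal projector onto $h^\perp$. By (10), $\|q_k-\frac12\mu_{k+1}w_k\|=\frac12\mu_{k+1}$. Since $\Pi w_k\to0$,

$$\|\Pi q_k\|\le\big(\tfrac12+o(1)\big)\mu_{k+1}. \tag{23}$$

*The last visit to a level.* The sequence $\alpha_k$ is positive and tends to zero. Hence there are infinitely many $k$ such that $\alpha_j<\alpha_k$ for all $j>k$. Restrict attention to these $k$.

The steps are powers of $\beta$, so $\alpha_{k+1},\alpha_{k+2}\le\beta\alpha_k$. By (21), both $\mu_{k+1}$ and $\mu_{k+2}$ are at most $(\Theta+o(1))\alpha_k$. Thus (23) gives

$$\|\Pi(q_k-q_{k+1})\|\le(\Theta+o(1))\alpha_k.$$

On the other hand, $\Pi A^2u=A^2u$ because $A^Th=0$. So (22) gives

$$\|\Pi(q_k-q_{k+1})\|\ge\frac{(1-\beta)\alpha_k}{2\chi}\|A^2u\|-o(\alpha_k).$$

Dividing by $\alpha_k$ and passing to the limit proves (20).

*Singular values.* Since $Ah=A^Th=0$, the second smallest singular value $\kappa$ of $A$ is the least singular value of its restriction to the invariant subspace $h^\perp$. Put $t=\|Au\|\ge\kappa$. Then $\|A^2u\|\ge\kappa t$ and $u^TAu\le t$, so (20) gives

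$$\big(2\chi(1-\beta)\kappa-1\big)t\le\sigma.$$

If $\kappa>\kappa_*$, the bracket is positive and the left side is at least $2\chi(1-\beta)\kappa^2-\kappa>\sigma$. This is a contradiction. □

Theorems 1 and 2 give a global convergence criterion.

**Corollary 1:** Let $\Omega=\mathbb R^n$ with $n\ge2$, assume $(G_1)$–$(G_3)$, and let $H'$ be locally Lipschitz. Suppose that the second smallest singular value of $H'$ exceeds $\kappa_*$ at every stationary point of $\|H\|^2$ that is not a solution. Then every run with $\sum_k\theta_k=\infty$ converges to a solution.

The usual angle conditions keep the directions close enough to steepest descent. The condition here asks that they not approach it too quickly.

## III. TEST PROBLEMS

In this section, two problems are analyzed by proof rather than by computation. The parameters $\gamma,\sigma,\beta,\chi$ are arbitrary, and both problems are unconstrained.

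**Problem 1:** $H(t)=(1+t-\sin t)/16$ on $\mathbb R$, with starting point $t_0\in[\frac12,1]$.

This map is strictly increasing and Lipschitz, and its zero is negative. On $[0,1]$ we have $\frac1{16}\le H\le\frac18$ and $H'(t)\le t^2/32$.

In one variable, $c_k=0$ and $t_{k+1}=t_k-\gamma\alpha_kL_kH(t_k)$. Hence $t_0/2\le t_1<t_0$. If $0<t_{k-1}/2\le t_k<t_{k-1}\le1$, then

$$L_k\le\frac{y_{k-1}}{s_{k-1}}\le\frac{t_k^2}{8},\qquad\text{so}\qquad0<t_k-t_{k+1}\le\frac{t_k^2}{32}\le\frac{t_k}2.$$

By induction, $t_k>0$ and $H(t_k)\ge\frac1{16}$ for all $k$. This disproves [1, Theorem 1].

The same run occurs for the planar map $(t,p)\mapsto(H(t),\kappa p)$, started with $p=0$, for any $\kappa>0$. So the angle condition in Theorem 2 cannot be dropped.

**Problem 2:** Identify $\mathbb R^2$ with $\mathbb C$, and let

$$H(x)=f(r)\frac xr,\qquad r=|x|,\qquad f=a+ib,\qquad H(0)=0.$$

Fix $\kappa\in(0,\sqrt2\kappa_*]$ with $\kappa\ne\kappa_*$. For $r\le1$, put $f(r)=\kappa r(3-r^2)/2$. For $r>1$, we design $f$ so that two neighboring backtracking levels produce the same next weight whenever either of them might be selected.

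Define

$$\Theta(r)=\frac{\sigma+\kappa/r}{4\chi^2},\qquad\Gamma(r)=\frac{2\chi(\kappa/r)^2}{\sigma+\kappa/r},\qquad\Lambda(r)=\frac{\min\{(r-1)^2,1\}}{\sqrt\beta}.$$

The function $\Gamma$ is decreasing, and $(1-\beta)\Gamma(r)<1$ exactly when $\kappa/r<\kappa_*$. Put

$$\rho=\max\{1,(\kappa/\kappa_*)^2\}\le2,\qquad\hat\Gamma(r)=\Gamma(\max\{r,\rho\}).$$

Then $(1-\beta)\Gamma(\rho)<1$.

Let $1<\tau<\beta^{-1/2}$. Call $g\in\{\beta^j:j\in\mathbb Z\}$ *admissible* for $\Lambda>0$ if $\beta\Lambda/\tau<g<\tau\Lambda$. Each $\Lambda$ has one or two admissible values. It has the two values $g$ and $\beta g$ exactly when $g/\tau<\Lambda<\tau g$.

Let $S$ equal $g$ on each interval $[g/\tau,\tau g]$, with linear interpolation between these intervals. Then $S$ is Lipschitz and $1/\tau\le S(\Lambda)/\Lambda\le\tau$. For admissible $g$, the quotient $|g-\frac{1+\beta}2S(\Lambda)|/\Lambda$ has an upper bound that tends to $(1-\beta)/2$ as $\tau\downarrow1$. We can therefore fix $\tau$ and $\omega\in[\frac25,\frac12)$ so that

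$$\Gamma(\rho)\Big|g-\frac{1+\beta}2S(\Lambda)\Big|\le\omega\Lambda\qquad\text{whenever }g\text{ is admissible for }\Lambda. \tag{24}$$

Define

$$W(r)=\begin{cases}\frac{1+\beta}2\hat\Gamma(r)S(\Lambda(r)),&1<r\le2,\\[2pt]\hat\Gamma(r)+\frac25\Lambda(r),&r\ge3,\end{cases}$$

and interpolate $W-\hat\Gamma$ linearly on $[2,3]$. For $g$ admissible for $\Lambda(r)$, put

$$D(r)=|\hat\Gamma(r)g-W(r)|.$$

This does not depend on the choice of $g$. Indeed, for $r\ge2$ the only admissible value is $1$. For $r<2$, when two values are admissible, $W/\hat\Gamma$ is their midpoint.

Admissibility is an open condition and the admissible values are bounded, so $D$ is Lipschitz. By (24), $D\le\omega\Lambda$. Hence

$$M=\tfrac12\Lambda+\sqrt{\tfrac14\Lambda^2-D^2}$$

is Lipschitz, and

$$M+D^2/M=\Lambda,\qquad\tfrac12\Lambda\le M\le\Lambda,\qquad W=O(\Lambda). \tag{25}$$

For $r\ge3$ we have $M=\frac45\Lambda$.

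Finally, let $\varepsilon$ be a small power of $\beta$. For $r>1$, put

$$a(r)=\kappa+\varepsilon\int_1^r\Theta(t)M(t)\,dt,\qquad b(r)=-\frac\varepsilon r\int_1^rt\,\Theta(t)W(t)\,dt.$$

The starting points are taken from the annulus

$$U=\{x:\varepsilon^{-1/4}<|x|<2\varepsilon^{-1/4}\}.$$

In Lemmas 6 and 7 and Theorem 3, the symbols $O$ and $o$ refer to $\varepsilon\to0$ with $\kappa$ fixed. They are uniform in $r$, in $k$ and in $x_0\in U$. We write $p\asymp q$ if $p/q$ lies between two positive constants. We also put $\eta(r)=\varepsilon\Lambda(r)$, $r_k=|x_k|$ and $\eta_k=\eta(r_k)$.

**Lemma 6:** For small $\varepsilon$, the map $H$ is strictly monotone and $2\kappa$-Lipschitz, and its Jacobian is locally Lipschitz. The Jacobian is singular exactly on the unit circle, where its singular values are $0$ and $\kappa$.

**Proof:** In the frame $(x/r,\,ix/r)$, the Jacobian is

$$H'(x)=\begin{pmatrix}a'&-b/r\\b'&a/r\end{pmatrix}. \tag{26}$$

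For $r<1$, the map is polynomial, and its Jacobian is positive definite with norm at most $\frac32\kappa$. For $r>1$, the definitions give

$$a'=\varepsilon\Theta M,\qquad b'+b/r=-\varepsilon\Theta W,\qquad f-\kappa=O(\eta r),\qquad f'=O(\eta). \tag{27}$$

In this region, $f'$ is Lipschitz with constant $O(\varepsilon)$, and (26) equals $\operatorname{diag}(0,\kappa/r)+O(\eta)$. At $r=1$, both sides give $\operatorname{diag}(0,\kappa)$. This proves the regularity and the Lipschitz bound.

For $r\ge3$, the product $\Theta W$ is a constant plus $O(1/r)$. Substituting this into $b'-b/r=-\varepsilon\Theta W-2b/r$ cancels the constant. Hence $b'-b/r=O(\eta/r)$ for all $r>1$.

Since $a'\asymp\eta$ and $a\ge\kappa$, we get $(b'-b/r)^2<4a'a/r$ for small $\varepsilon$. The symmetric part of (26) is therefore positive definite off the unit circle. A segment meets the circle in at most two points, so $H$ is strictly monotone. □

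Thus $(G_1)$–$(G_4)$ hold with $x^*=0$, and $r_k$ decreases by (13).

**Lemma 7:** The following statements hold for Algorithm 1 and for the reduced method. The functions $\Theta,\Lambda,M,W$ are evaluated at $r_k$.

(a) Suppose that $r_k>1$ and $\delta_k=O(\eta_k)$. Then $r_{k+1}>1$, $\eta_{k+1}=(1+o(1))\eta_k$ and $y_k=O(\eta_k^2)$. Moreover,

$$L_{k+1}=(1+o(1))\,\varepsilon\Theta\Big(M+\frac{(T_k-W)^2}M\Big),\qquad T_k=\frac{\kappa\operatorname{Im}(z_k/x_k)}{\varepsilon\Theta r_k}. \tag{28}$$

(b) At $k=0$, we have $\alpha_0\asymp1$, $s_0=-(1+o(1))\gamma\alpha_0H_0$, and

$$\frac{y_0}{s_0}=\varepsilon\Theta\Lambda\,\frac{4-2i}5+o(\varepsilon),\qquad L_1=(1+o(1))\varepsilon\Theta\Lambda.$$

**Proof:** For $x\in[x_k,x_{k+1}]$, let $\varphi=\arg(H(z_k)/x)$. The step $s_k$ is a negative multiple of $H(z_k)$, so $|x|\sin\varphi$ is constant on this segment. By (26), the complex number $y_k/s_k$ is the mean over the segment of

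$$e^{-i\varphi}\Big(f'(|x|)\cos\varphi+i\frac{f(|x|)}{|x|}\sin\varphi\Big). \tag{29}$$

We shall use $\mu_{k+1}=|y_k/s_k|^2/\operatorname{Re}(y_k/s_k)$. We shall also use $\eta_k^2r_k^2=o(\eta_k)$, which holds because $r_k<2\varepsilon^{-1/4}$.

(a) Both $\delta_k$ and $|s_k|$ are $O(\eta_k)=o(\min\{r_k-1,1\})$. This proves the claims about $r_{k+1}$ and $\eta_{k+1}$. At $x=x_k$, (27) gives

$$\varphi=\arg f(|z_k|)+\arg\frac{z_k}{x_k}=\frac{b(r_k)}\kappa+\operatorname{Im}\frac{z_k}{x_k}+o(\eta_k).$$

In particular, $\varphi=O(\eta_kr_k)$. Along the segment, $\varphi$ changes by $O(\eta_k^2)$. So (29) equals $f'(r_k)+i\kappa\varphi/r_k+o(\eta_k)$, and (27) gives

$$y_k/s_k=\varepsilon\Theta\big(M+i(T_k-W)\big)+o(\eta_k).$$

The real part is $\asymp\eta_k$ and the imaginary part is $O(\eta_k)$. Hence $y_k=O(\eta_k^2)$, and (28) follows.

(b) Let $z=x_0-\alpha H_0$ with $0<\alpha\le1$. Then $|z|=r_0+O(1)$ and $\arg(z/x_0)=O(\varepsilon)$, so $H(z)=(1+O(\varepsilon))H_0$. Thus (7) holds whenever $\sigma\alpha\le\frac12$. The claims about $\alpha_0$ and $s_0$ follow.

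On $[x_0,x_1]$ we have $|x|=r_0+O(1)$ and $\varphi=b(|x|)/\kappa+O(\varepsilon)$. Since $1/r_0=o(1)$, expression (29) equals $\varepsilon\Theta(M-iW)+o(\varepsilon)$. Here $M=\frac45\Lambda$ and $W=\frac25\Lambda+o(1)$, which gives both formulas. □

**Theorem 3:** For every choice of $\gamma,\sigma,\beta,\chi$, there is $\kappa^+>\kappa_*$ with the following property. Let $\kappa\in(0,\kappa^+)$ with $\kappa\ne\kappa_*$, and let $\varepsilon$ be a sufficiently small power of $\beta$, depending on $\kappa$. Then, for Problem 2 and every $x_0\in U$:

(a) The reduced method stalls at a point of the unit circle.

(b) If $\kappa<\kappa_*$, Algorithm 1 stalls at a point of the unit circle, and $\theta_k\to\pi/2$.

(c) If $\kappa>\kappa_*$, Algorithm 1 reaches or converges to the solution.

**Proof:** By Theorem 1 and Lemma 6, every stalled run converges to a point of the unit circle.

*The reduced method.* Let $K=2\sup_{r>1}\Theta(M+W^2/M)/\Lambda$, which is finite by (25). Lemma 7(b) gives $r_1>1$ and $L_1\le K\eta_1$.

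Suppose that $r_k>1$ and $L_k\le K\eta_k$. Then $\delta_k=O(\eta_k)$ and

$$\operatorname{Im}(z_k/x_k)=-\alpha_kL_kb(r_k)/r_k=O(\eta_k^2).$$

Lemma 7(a) gives $r_{k+1}>1$ and $L_{k+1}\le K\eta_{k+1}$. So the run never enters the unit disc, which proves (a).

*The first steps of Algorithm 1.* Write $d_k=H_k(-L_k+iv_k)$ with $v_k$ real. Equation (6) becomes

$$v_{k+1}=\frac{(1-L_{k+1})\operatorname{Im}(d_k/H_{k+1})}{\max\{2\chi|d_k/H_{k+1}|,\ L_k|H_k/H_{k+1}|^2\}}. \tag{30}$$

We have $d_0/H_1=-1+y_0/H_1$. By Lemma 7(b), its imaginary part is positive and $\asymp\varepsilon$. Thus $v_1\asymp\varepsilon$, $L_1\asymp\varepsilon$ and $\delta_1\le|d_1|=O(\varepsilon)$.

Since $1/r_1=o(1)$, we have $T_1=o(1)$. Then (28) gives $L_2=(1+o(1))\varepsilon\Theta\Lambda$. For $k=1$, the numerator and denominator of (30) are both $\asymp\varepsilon$, so $v_2\asymp1$.

Now (12) gives $\delta_2=O(\varepsilon)$, and again $T_2=o(1)$. Hence $L_3=(1+o(1))\varepsilon\Theta\Lambda$, and (30) gives $2\chi v_3=1+O(\varepsilon)$. The following therefore holds for $k=3$:

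$$r_k>1,\qquad|2\chi v_k-1|\le\sqrt\varepsilon,\qquad\tau^{-1/2}\le\frac{L_k}{\varepsilon\Theta(r_k)\Lambda(r_k)}\le\tau^{1/2}. \tag{31}$$

*Propagation of (31).* Suppose that (31) holds at $k$ and that $r_k\ge\rho$. By (12), $\alpha_k=O(\eta_k)$. In particular, $\alpha_k<1$ and $\delta_k=O(\eta_k)$.

The direction $d_k$ is tangent to the circle $|x|=r_k$, up to an angle $o(1)$. By (26), for $\alpha\in\{\alpha_k,\alpha_k/\beta\}$ the test (7) reads

$$L_k\ge\alpha\big(\sigma+\kappa/r_k+o(1)\big)(L_k^2+v_k^2)=(1+o(1))\,\alpha\Theta.$$

The first value passes and the second fails. By (31), $g=\alpha_k/\varepsilon$ is therefore admissible for $\Lambda(r_k)$. Moreover,

$$\operatorname{Im}\frac{z_k}{x_k}=(1+o(1))\frac{\kappa\alpha_k}{2\chi r_k},\qquad\text{so}\qquad T_k=(1+o(1))\Gamma(r_k)g.$$

Since $\Gamma(r_k)=\hat\Gamma(r_k)$, equations (28) and (25) give

$$L_{k+1}=(1+o(1))\varepsilon\Theta(M+D^2/M)=(1+o(1))\varepsilon\Theta\Lambda.$$

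Equation (30) gives $2\chi v_{k+1}=1+O(\varepsilon)$. These error terms are uniform in $k$. Together with Lemma 7(a), they show that (31) holds at $k+1$ when $\varepsilon$ is small.

*The case $\kappa<\kappa_*$.* Here $\rho=1$, so (31) holds for all $k\ge3$. The run stalls, and $\tan\theta_k=v_k/L_k\to\infty$. This proves (b).

*The case $\kappa>\kappa_*$.* Suppose that the run stalls, so that $r_k\downarrow1$. Let $k_0$ be the first index with $r_{k_0}<\rho$. Then (31) holds at $k_0$, and hence $\theta_{k_0}\ge\pi/4$.

For $k\ge k_0$ we have $1\le r_k<\rho\le2$, and so $\kappa\le|H_k|\le4\kappa$. By (13) and (14),

$$|s_k|\le C(\rho-1)^{1/2},\qquad L_k\le C(\rho-1)^{1/4}.$$

By Lemmas 3 and 6, the constant $C$ is independent of $\kappa\in(\kappa_*,\sqrt2\kappa_*]$ and of $\varepsilon$.

Choose $\kappa^+$ so close to $\kappa_*$ that these bounds force $\phi_k\le\frac15$, $\mu_{k+1}\le\frac14$ and $|H_{k+1}|\ge\frac12|H_k|$. If $\theta_k\ge\pi/4$, then (18) gives

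$$\tan\theta_{k+1}\ge2\Big(\frac1{\sqrt2}-\frac15\Big)>1.$$

Thus $\theta_k\ge\pi/4$ for all $k\ge k_0$. Theorem 2 now gives $\kappa\le\kappa_*$, a contradiction. This proves (c). □

To see that $\kappa_*$ is sharp in every dimension $n\ge2$, apply part (b) to the map $(x,p)\mapsto(H(x),\kappa p)$, started with $p=0$.

Note also that $\kappa_*\to\infty$ as $\beta\to1$. The guarantee of escape thus depends on the coarseness of the backtracking as well as on the CD term.

### A. APPLICATION TO IMAGE RESTORATION

In [1], following [2], the $\ell_1$ regularized least squares problem with blur matrix $B$ is converted into

$$H(x)=\min\{x,Ex+p\}=0,\qquad x\in\mathbb R^n_+,\qquad E=\begin{pmatrix}B^TB&-B^TB\\-B^TB&B^TB\end{pmatrix}. \tag{32}$$

The vector $p$ depends on the data and on the positive regularization parameter. Equation (32) is solvable because the regularized problem has a minimizer. The map $H$ is not differentiable everywhere, but Theorem 1(a) still applies.

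**Corollary 2:** If $\|B\|\le1$, then every infinite run of Algorithm 1 on (32) converges. Its limit $\bar x$ solves (32) unless $\bar x_i=(E\bar x+p)_i=0$ for some index $i$.

**Proof:** The matrix $E$ is positive semidefinite with $\|E\|\le2$. So $x\mapsto x-H(x)=\max\{x-Ex-p,0\}$ is nonexpansive. Hence $H$ is cocoercive, $(G_1)$–$(G_4)$ hold, and the run converges by Theorem 1. Suppose that $h=H(\bar x)\ne0$ and that there is no index of the stated kind.

If $\bar x_i>0$, the projection is eventually inactive in coordinate $i$. If $\bar x_i=0$, then $h_i\le0$. In that case $h_i<0$ is impossible, since the $i$th coordinate would eventually be positive and increasing. So $h_i=0$, and the $i$th coordinate of $s_k$ is $o(\lambda_k)$. In both cases,

$$s_k=-\lambda_k(h+o(1)),\qquad\text{so}\qquad x_k=\bar x+t_k(h+o(1)),\quad t_k=\sum_{j\ge k}\lambda_j.$$

Consider an index with $\bar x_i=(E\bar x+p)_i$. By assumption, $h_i=\bar x_i>0$. Theorem 1(a) gives $\min\{h_i,(Eh)_i\}=0$, so $(Eh)_i=0<h_i$. At $x_k$, the $i$th minimum in (32) is therefore eventually attained by its second entry alone. For every other index, one entry is strictly smaller throughout a neighborhood of $\bar x$.

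All late iterates thus lie in one open polyhedron on which $H$ is affine, with a monotone matrix $A$. As in Theorem 1(c), $\ker A=\ker A^T$. If $s'$ is the component of $s$ orthogonal to this kernel, then

$$s^TAs=s'^TAs\le C\|As\|^2.$$

By (4), $L_k\ge1/(1+C)$ for large $k$. This contradicts Lemma 3. □

## IV. CONCLUSION

MCDPM is not globally convergent on Lipschitz monotone equations. On solvable, smooth, unconstrained problems its iterates do converge, to a stationary point of $\|H\|^2$. When a run stalls, its directions either approach steepest descent with summable angles or become orthogonal to the residual. The second kind of stall is impossible when the second smallest singular value of the Jacobian exceeds $\kappa_*$. For every smaller positive value, it occurs from an open set in the plane.

We have not decided the case $\kappa=\kappa_*$, the threshold for limits on the boundary of $\Omega$, or whether the exception in Corollary 2 can produce a stall.
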